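# How deep can a cut for a triangle-free matrix be? Bounds in the spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Berman, Dür, Shaked-Monderer and Witzel gave an explicit copositive cut for doubly nonnegative matrices that have a triangle-free graph and are not completely positive. For irreducible $n\times n$ matrices of this kind with unit diagonal, and with depth measured in the spectral norm, we show that their cut is within a factor $\sqrt n$ of the deepest cut. Unless P = NP, no polynomial-time method achieves a factor $n^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$. Unconditionally, a factor $n^{1/2-o(1)}$ can be lost even by sums of scaled Hoffman–Pereira cuts, scaled Motzkin–Straus cuts and arbitrary cuts on submatrices of bounded order.

**Keywords** Completely positive matrices · Copositive cuts · Hardness of approximation · Ruzsa–Szemerédi graphs

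## 1 Introduction

Many hard quadratic and combinatorial problems have exact formulations over the completely positive cone [6]. In practice one solves the doubly nonnegative relaxation and tightens it by copositive cuts, an idea that goes back to Bomze et al. [5]. Such cuts have been obtained from subgraphs of known clique number [4], from $5\times5$ submatrices [7, 8, 11], and from projections onto the copositive cone [19].

Membership in the completely positive cone is NP-hard, even in its weak form [10]. Matrices with a triangle-free graph are an exception. Drew, Johnson and Loewy [12] showed that a single eigenvalue decides their complete positivity, and Berman, Dür, Shaked-Monderer and Witzel [3] turned the corresponding eigenvector into a cut. In the experiments of [3], these cheap cuts were competitive with the far more expensive ones of [19]. We ask how much depth the cut of [3] can lose, and whether an efficient method can lose less.

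In the spectral norm, the worst-case loss turns out to be of order $\sqrt n$ (Sect. 2). In Sect. 3 we show that any doubly nonnegative matrix with unit diagonal can be imitated by a larger triangle-free one, with error $n^{-1/2+o(1)}$. This also determines, up to a factor $n^{o(1)}$, how close to the cone a matrix can be when it fails the eigenvalue test by a fixed amount. Section 4 contains the main results. The exponent $1/2$ cannot be lowered by a broad class of cuts (Theorem 4.1), nor by any polynomial-time method unless P = NP (Theorem 4.4 and Corollary 4.5). Thus membership is easy for triangle-free matrices, but their distance to the cone is hard to approximate. We know of no earlier hardness result for this distance.

Our construction uses the graphs of Ruzsa and Szemerédi [17], built from Behrend's sets [2]; see Alon [1] for versions with larger cliques. Fox and Zhao [13] used triangle-free subgraphs of blow-ups of such graphs to study approximate homomorphisms. We also remove the triangles, but must do so with a small change in the spectral norm.

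Our notation mostly follows [3]. We write $e$ and $E$ for the all-ones vector and matrix, $e_i$ for the standard basis vectors, $\circ$ for the entrywise product, and $A_G$ for the adjacency matrix of a graph $G$. In the space $\mathcal S_n$ of symmetric matrices, $\mathcal S_n^+$, $\mathcal N_n$, $\mathcal D_n=\mathcal S_n^+\cap\mathcal N_n$, $\mathcal{CP}_n$ and $\mathcal{COP}_n$ are the positive semidefinite, nonnegative, doubly nonnegative, completely positive and copositive cones. A *selection matrix* is a matrix whose columns are distinct standard basis vectors. The spectral norm is $\|\cdot\|$, its dual (the trace norm) is $\|\cdot\|_*$, and the Frobenius norm is $\|\cdot\|_F$. Recall that
$$\|K\|_*\le\sqrt{\operatorname{rank}K}\,\|K\|_F. \tag{1}$$

The edges of the graph $G(X)$ are the positions of the nonzero off-diagonal entries of $X$. As in [3], we normalize our matrices to lie in
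$$\mathcal T_n=\{X\in\mathcal D_n:\ \operatorname{diag}(X)=e,\ G(X)\text{ is connected and triangle-free}\}.$$
For $X=I+C\in\mathcal T_n$, let $\rho(X)$ be the spectral radius of $C$, and let $u>0$ be the unit Perron vector of $C$. Then $X\in\mathcal{CP}_n$ exactly when $\rho(X)\le1$ [12], [3, Lemma 3.6].

Two families of copositive matrices will be needed.

- The *Hoffman–Pereira matrix* of a triangle-free graph has $-1$ on the edges, $+1$ on the diagonal and on pairs at distance two, and $0$ elsewhere [15].
- The *Motzkin–Straus matrices* are $(1-1/\omega)E-A_G$, where $\omega\ge2$ is an integer and $G$ has clique number at most $\omega$ [16].

The cut of [3, Theorem 3.7] is $A\circ uu^T$, where $A$ is the Hoffman–Pereira matrix of $G(X)$. We call it the *Perron cut*.

## 2 Observations on depth

For $X\in\mathcal S_n$ and a nonzero $K\in\mathcal{COP}_n$, put
$$\delta(X)=\min_{Z\in\mathcal{CP}_n}\|X-Z\|,\qquad \operatorname{depth}(K,X)=\frac{-\langle K,X\rangle}{\|K\|_*}.$$
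When the depth is positive, it is the spectral distance from $X$ to the half-space $\{Z:\langle K,Z\rangle\ge0\}$. This norm suits cuts made from one eigenvector. For separation from $\mathcal S_n^+$, for instance, an eigenvector of the least eigenvalue gives a deepest cut.

**Proposition 2.1** *Let $X\in\mathcal S_n$.*

(a) *If $K\ne0$ is copositive and $\langle K,Z\rangle\ge0$, then $\operatorname{depth}(K,X)\le\|X-Z\|$.*

(b) *If $X\notin\mathcal{CP}_n$, the largest depth of a copositive cut is $\delta(X)$.*

(c) *If $Q$ is a nonnegative matrix with orthonormal columns, then $\delta(Q^TXQ)\le\delta(X)$.*

*Proof* (a) We have $-\langle K,X\rangle\le\langle K,Z-X\rangle\le\|K\|_*\|X-Z\|$.

(b) By (a), no depth exceeds $\delta(X)$. Separating $\mathcal{CP}_n$ from the open ball of radius $\delta(X)$ about $X$ gives a nonzero copositive $K$ with $\langle K,X\rangle+\delta(X)\|K\|_*\le0$.

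(c) The map $Z\mapsto Q^TZQ$ preserves complete positivity and does not increase the norm. □

Note also that $\delta$ is positively homogeneous and 1-Lipschitz.

**Proposition 2.2** *Let $X\in\mathcal T_n$ have $\rho=\rho(X)>1$, and let $K$ be its Perron cut. Then*
$$\frac{\rho-1}{\sqrt n}\le\operatorname{depth}(K,X)\le\delta(X)\le\rho-1.$$

*Proof* We have $\langle K,X\rangle=u^T(I-C)u=1-\rho$. Since $|K_{ij}|\le u_iu_j$, we get $\|K\|_F\le1$, and (1) gives the first inequality. The second is Proposition 2.1. For the third, observe that
$$X+(\rho-1)I=\sum_{i<j}\frac{C_{ij}}{u_iu_j}(u_je_i+u_ie_j)(u_je_i+u_ie_j)^T\in\mathcal{CP}_n.\qquad\square$$

For rational $X$, a sufficiently accurate rational approximation of $u$ therefore gives a cut of depth at least $\delta(X)/(2\sqrt n)$ in polynomial time.

The factor $\sqrt n$ has the right order for the Perron cut. Let $q\ge2$ be a power of two, let $U$ be a $q\times q$ matrix with entries $\pm1$ and $UU^T=qI$, and set
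$$R=U\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}. \tag{2}$$
Then $Re=R^Te=0$, $\|R\|=2\sqrt q$ and $\|R\|_*=2q^{3/2}$.

**Example 2.3** The matrix $X_5=I+\frac35A_{C_5}$ lies in $\mathcal T_5$, and $\delta(X_5)\ge1/(5\sqrt5)$ by Proposition 2.2. Let $n=10q$, and let $C$ be the symmetric $5\times5$ block matrix whose $(i,i+1)$ blocks, with indices modulo 5, equal $\frac3{10q}(E+R)$. All blocks other than these and their transposes are zero. The graph of $C$ maps homomorphically to $C_5$, so it is triangle-free.

On vectors that are constant on each of the five classes, $C$ acts as $\frac35A_{C_5}$. On the orthogonal complement its norm is at most $6/(5\sqrt q)<1$. Thus $X=I+C$ is positive semidefinite. The common row sum $6/5$ is a simple eigenvalue of $C$, so $G(X)$ is connected. Hence $X\in\mathcal T_n$, and Proposition 2.1(c) gives $\delta(X)\ge1/(5\sqrt5)$.

The Perron cut is $A/n$. Vertices in consecutive classes have no common neighbor, so $A$ has a block $-(E+R)/2$. Therefore $\|A\|_*\ge\|R\|_*/2=q^{3/2}$, and the Perron cut has depth at most $2/\sqrt q=O(n^{-1/2})$.

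## 3 Triangle-free matrices near the completely positive cone

### 3.1 Restoring the normal form

We shall start from a positive semidefinite matrix and destroy its triangles by a small perturbation. The following lemma brings the result back to $\mathcal T_n$.

**Lemma 3.1** *Let $Y\in\mathcal S_n^+$ have unit diagonal, and let $W\in\mathcal S_n$ have zero diagonal. Suppose that $Y+W$ is nonnegative with a triangle-free graph, and let $t\ge\|W\|+2/n$. Then there is a symmetric $W'\ge W$ (entrywise) with $\|W'\|\le t$ such that*
$$X=\frac{Y+W'+tI}{1+t}\in\mathcal T_n.$$

*Proof* Choose one vertex in each component of $G(Y+W)$ and join these vertices by a path. This makes the graph connected and creates no cycle. Obtain $W'$ by adding $1/n$ times the adjacency matrix of the path to $W$. Then $\|W'\|\le t$, so $W'+tI$ is positive semidefinite. □

### 3.2 Imitating a doubly nonnegative matrix

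**Theorem 3.2** *Let $m\ge2$, $d\ge3$ and $n$ be positive integers such that*
$$\eta:=d\,(2m)^d\,n^{2/d-1/2}\le1,$$
*and let $M\in\mathcal D_m$ have unit diagonal. There are $X\in\mathcal T_n$ and $Z\in\mathcal S_n$ with the following properties.*

(a) *$Z$ is a nonnegative combination of matrices $e_ie_i^T$ and $PMP^T$, where the $P$ are $n\times m$ selection matrices.*

(b) *$\|X-Z\|\le\eta$. In particular, $\delta(X)\le\eta$ if $M\in\mathcal{CP}_m$.*

(c) *$\delta(X)\ge\frac12\delta(M)-\eta$ and $\|X\|\ge\frac12\|M\|-\eta$.*

*For fixed $d$ and rational $M$, a rational such $X$ can be computed deterministically in time polynomial in $n$ and the encoding length of $M$.*

*Proof* **Step 1: edge-disjoint cliques.** This step is the construction of [1, 2, 17]. Let $L$ be the largest positive integer with $m(mL)^d\le n$. It exists because $\eta\le1$, and it satisfies $L\le n^{1/d}$ and $m(2mL)^d>n$. The squared Euclidean length takes at most $dL^2$ values on $\{1,\dots,L\}^d$. Hence this grid has a subset $S$, contained in a sphere, of size
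$$s\ge\frac{L^{d-2}}d\ge\frac{n^{1-2/d}}{dm(2m)^d}. \tag{3}$$

Let $\Gamma=(\mathbb Z/mL\mathbb Z)^d$. Label $m|\Gamma|$ of the $n$ indices by the pairs $(i,y)\in\{1,\dots,m\}\times\Gamma$, and call the other indices *spare*. For $x\in\Gamma$ and $a\in S$, place a clique on
$$B_{x,a}=\{(i,x+ia):1\le i\le m\}.$$
Each labeled index lies in exactly $s$ of these cliques.

If $(i,y)$ and $(j,z)$ lie in $B_{x,a}$ and $i<j$, then $z-y=(j-i)a$ in $\Gamma$. The coordinates of $(j-i)a$ lie strictly between $0$ and $mL$, so this equation determines $a$, and then $x$. Thus the cliques are edge-disjoint.

Consider a triangle in their union, with first labels $i<j<k$. Suppose its sides $ij$, $jk$, $ik$ come from $a,b,c\in S$. Then
$$(j-i)a+(k-j)b=(k-i)c$$
in $\Gamma$, and by the same size bound also in $\mathbb Z^d$. So $c$ is a proper convex combination of $a$ and $b$. All three points lie on a sphere, which forces $a=b=c$. Hence every triangle lies in a single $B_{x,a}$.

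Let $P_{x,a}$ be the selection matrix whose $i$th column is the basis vector of $(i,x+ia)$. The matrix
$$Y=\frac1s\sum_{x\in\Gamma,\,a\in S}P_{x,a}MP_{x,a}^T+\sum_{v\text{ spare}}e_ve_v^T$$
is doubly nonnegative and has unit diagonal.

**Step 2: removing the triangles.** Given signs $\sigma_{i,a}\in\{\pm1\}$ for $1\le i\le m$ and $a\in S$, define
$$W_{(i,x+ia),(j,x+ja)}=-\frac{M_{ij}}s\,\sigma_{i,a}\sigma_{j,a}\qquad(i\ne j),$$
and let all other entries of $W$ be zero. The corresponding entry of $Y+W$ is $M_{ij}(1-\sigma_{i,a}\sigma_{j,a})/s\ge0$. Within each clique, the remaining edges join indices of opposite signs. By Step 1, $G(Y+W)$ is triangle-free for every choice of signs.

**Step 3: choosing the signs.** For $i<j$, the $(i,j)$ block of $W$ is $-(M_{ij}/s)T_{ij}$, where
$$T_{ij}=\sum_{a\in S}\sigma_{i,a}\sigma_{j,a}\,\Pi_{(j-i)a}$$
and $\Pi_g$ is the permutation matrix of translation by $g$ in $\Gamma$. Take the signs independently and uniformly at random. For fixed $i<j$, the products $\sigma_{i,a}\sigma_{j,a}$ are again independent uniform signs.

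Expand $\operatorname{trace}((T_{ij}T_{ij}^T)^d)$ as a sum over $S^{2d}$. Each term has absolute value at most $|\Gamma|$. Its expectation vanishes unless every element of $S$ occurs an even number of times, and at most $(2d-1)!!\,s^d\le(ds)^d$ tuples have this property. Therefore
$$\mathbb E\sum_{i<j}\operatorname{trace}\big((T_{ij}T_{ij}^T)^d\big)\le m^2|\Gamma|(ds)^d\le n^2(ds)^d. \tag{4}$$

Fix signs for which the sum is at most its expectation. Then $\|T_{ij}\|\le n^{1/d}\sqrt{ds}$ for all $i<j$. Using $0\le M_{ij}\le1$, (3) and $d\ge3$, we obtain
$$\|W\|\le m\,n^{1/d}\sqrt{d/s}\le d\,m^{3/2}(2m)^{d/2}n^{2/d-1/2}\le2^{-3/2}\eta.$$

**Step 4: conclusion.** Since $\eta\ge192/\sqrt n$, we have $\|W\|+2/n\le\eta/2$. Let $t\in[\eta/2,\eta]$ be an integer power of two. Take $X$ from Lemma 3.1, and put $Z=(Y+tI)/(1+t)$. Then (a) and (b) hold.

Let $Q$ be the $n\times m$ matrix whose $i$th column is $|\Gamma|^{-1/2}$ times the indicator vector of $\{i\}\times\Gamma$. Its columns are orthonormal, and $Q^TP_{x,a}=|\Gamma|^{-1/2}I$. Thus $Q^TYQ=M$, and
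$$\|(1+t)Q^TXQ-M\|\le\|W'+tI\|\le2\eta.$$
As $t\le1$, it follows that $\|M\|\le2\|X\|+2\eta$. By Proposition 2.1(c), also $\delta(M)\le2\delta(X)+2\eta$. This is (c).

It remains to find the signs efficiently. The sum in (4) is a polynomial of degree at most $4d$ in at most $n$ signs, and it can be expanded in time $n^{O(d)}$. Its conditional expectations can then be computed exactly. Fix the signs one at a time so that the conditional expectation never increases. □

For fixed $m$ and large $n$, the choice $d=\lceil\sqrt{\log n}\rceil$ gives
$$\eta=n^{-1/2}\exp\big(O(\sqrt{\log n})\big). \tag{5}$$

### 3.3 The distance for a given spectral radius

For $\rho_0>1$, let
$$\delta_n(\rho_0)=\inf\{\delta(X):X\in\mathcal T_n,\ \rho(X)\ge\rho_0\}.$$
The Perron cut shows that $\delta_n(\rho_0)\ge(\rho_0-1)/\sqrt n$. This bound always has the right exponent. Whether it has the right order depends on $\rho_0$.

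**Theorem 3.3** *Fix $\rho_0>1$ and let $n\to\infty$.*

(a) *$\rho_0-1\le\sqrt n\,\delta_n(\rho_0)\le\exp(O(\sqrt{\log n}))$.*

(b) *If $\rho_0<3$, then $\sqrt n\,\delta_n(\rho_0)\le6$ for all large $n$.*

(c) *If $\rho_0>4$, then $\sqrt n\,\delta_n(\rho_0)\to\infty$.*

Part (c) uses the following consequence of Szemerédi's regularity lemma; see [13, Theorem 1.6].

**Lemma 3.4** *For every $\gamma>0$ there is a $k$ with the following property. For each triangle-free graph $G$, there is a map $\pi$ from $V(G)$ to the vertex set of a triangle-free graph of order at most $k$ that sends all but at most $\gamma|V(G)|^2$ edges to edges.*

We call the exceptional edges *bad*. The lemma has a weighted form, with the same $k$: for any probability vector $\mu>0$ on $V(G)$, we may require
$$\sum_{\{i,j\}\text{ bad}}\mu_i\mu_j\le\gamma. \tag{6}$$
For rational $\mu$, replace each vertex $i$ by an independent set of size proportional to $\mu_i$, and each edge by a complete bipartite graph. Apply the lemma, and restrict the map to independently and uniformly chosen representatives of these sets. The expected value of the sum in (6) is at most $\gamma$. The general case follows by a limit, since there are only finitely many target graphs and maps.

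*Proof of Theorem 3.3* (a) The lower bound is Proposition 2.2. For the upper bound, apply Theorem 3.2 and (5) to the all-ones matrix $M$ of a fixed order $m\ge2\rho_0+4$. Then $\delta(X)\le\eta$ and $\rho(X)=\|X\|-1\ge m/2-2\ge\rho_0$.

(b) Let $q$ be the largest power of two with $4q\le n$. With $R$ as in (2) and $E_2$ the $2\times2$ all-ones matrix, put
$$Y=\begin{pmatrix}I_q\otimes E_2&E/q\\E/q&I_q\otimes E_2\end{pmatrix}\oplus I_{n-4q},\qquad W=\frac1q\begin{pmatrix}0&R\\R^T&0\end{pmatrix}\oplus0.$$
The first $4q$ indices form two sides, each made of $q$ pairs. The first summand of $Y$ equals $\frac1q\sum_{i,j}v_{ij}v_{ij}^T$, where $v_{ij}$ is the indicator vector of the $i$th pair of one side together with the $j$th pair of the other. So $Y\in\mathcal{CP}_n$.

The matrix $Y+W$ is nonnegative. In its graph each side induces a perfect matching, and each vertex is adjacent to exactly one member of every pair on the opposite side. Hence there are no triangles.

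Since $\|W\|=2/\sqrt q<\sqrt{32/n}$, Lemma 3.1 applies with $t=6/\sqrt n$ for large $n$. It gives $X\in\mathcal T_n$ with $\delta(X)\le t$. The leading block of $Y+W$ of order $4q$ has all row sums equal to 4, so $\rho(X)\ge3/(1+t)$. This exceeds $\rho_0$ for large $n$.

(c) Fix $\gamma>0$. Let $X=I+C\in\mathcal T_n$ have $\rho=\rho(X)\ge\rho_0$, and put $G=G(X)$. Choose $\pi$ satisfying (6) for $\mu_i=u_i^2$. Let $F$ be the graph on $V(G)$ in which $i$ and $j$ are adjacent when $\pi(i)$ and $\pi(j)$ are.

Both $F$ and $G$ are triangle-free. Every two-coloring of the edges of $K_6$ contains a monochromatic triangle, so $F\cup G$ has clique number at most 5. By the Motzkin–Straus theorem,
$$K=(4E-5A_{F\cup G})\circ uu^T$$
is copositive. Moreover, $\langle K,X\rangle=4(1+\rho)-5\rho=4-\rho$. Now write
$$K=(4E-5A_F)\circ uu^T-5A_{G\setminus F}\circ uu^T.$$
The first term has rank at most $k$ and Frobenius norm at most 4. By (6), the second has Frobenius norm at most $5\sqrt{2\gamma}$. So (1) gives
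$$\delta(X)\ge\frac{\rho_0-4}{4\sqrt k+5\sqrt{2\gamma n}}.$$
Since $k$ depends only on $\gamma$, we get $\liminf\sqrt n\,\delta_n(\rho_0)\ge(\rho_0-4)/(5\sqrt{2\gamma})$. Finally, let $\gamma\to0$. □

## 4 Application to cutting planes

### 4.1 Comparison with other families of cuts

We first show that a family of cuts which is incomplete on submatrices of one fixed order has essentially no better worst-case depth than the Perron cut.

**Theorem 4.1** *Fix $r$ and a closed convex cone $\mathcal K$ with $\mathcal S_r^++\mathcal N_r\subseteq\mathcal K\subsetneq\mathcal{COP}_r$. Let $\mathcal K[n]$ be the convex cone of all $K\in\mathcal{COP}_n$ such that $P^TKP\in\mathcal K$ for every $n\times r$ selection matrix $P$. There are constants $c,c'>0$ such that, for every large $n$, some $X\in\mathcal T_n$ satisfies $\delta(X)\ge c$ and*
$$\operatorname{depth}(K,X)\le n^{-1/2}\exp\big(c'\sqrt{\log n}\big)\quad\text{for all nonzero }K\in\mathcal K[n].$$

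*Proof* By duality, $\mathcal{CP}_r\subsetneq\mathcal K^*\subseteq\mathcal D_r$. The cone $\mathcal K^*$ is the closure of its interior, and $\mathcal{CP}_r$ is closed. So the interior of $\mathcal K^*$ contains an integer matrix $M_0\notin\mathcal{CP}_r$. Its diagonal entries $k_1,\dots,k_r$ are positive.

To obtain a unit diagonal, split $m=\sum_ik_i$ indices into classes of sizes $k_1,\dots,k_r$. Let $M$ be the average of $PM_0P^T$ over all selection matrices $P$ whose $i$th column selects an index of class $i$. Then $M\in\mathcal D_m$ and $\operatorname{diag}(M)=e$. If the columns of $B$ are the indicator vectors of the classes, then $B^TMB=M_0$. Hence $M\notin\mathcal{CP}_m$.

Apply Theorem 3.2 to $M$, with $\eta$ as in (5). For large $n$ we get $\delta(X)\ge\delta(M)/4>0$. The matrix $Z$ is a nonnegative combination of matrices $e_ie_i^T$ and $PM_0P^T$, now with $n\times r$ selection matrices $P$. So $\langle K,Z\rangle\ge0$ for every $K\in\mathcal K[n]$, and Proposition 2.1(a) gives $\operatorname{depth}(K,X)\le\eta$. □

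The next corollary covers the cuts of [3] and [4] and all cuts on $5\times5$ submatrices at once.

**Corollary 4.2** *For each fixed $k$, the conclusion of Theorem 4.1 holds for all nonzero sums of matrices of the following kinds:*

(a) *members of $\mathcal S_n^++\mathcal N_n$;*

(b) *copositive matrices with at most $k$ nonzero rows;*

(c) *matrices $A\circ vv^T$, possibly padded with zero rows and columns, where $v\ge0$ and $A$ is any Hoffman–Pereira or Motzkin–Straus matrix.*

*Proof* Let $r=\max\{5,k+1\}$. Let $\mathcal A$ be the closure of the set of $r\times r$ principal submatrices, in all orderings, of Hoffman–Pereira and Motzkin–Straus matrices. This is a countable compact set of copositive matrices with positive diagonals.

Let $\mathcal K$ be the convex cone generated by $\mathcal S_r^++\mathcal N_r$, the copositive matrices with a zero row, and the matrices $A\circ vv^T$ with $A\in\mathcal A$ and $v\ge0$. Normalize generators of the first two kinds to have norm one, and those of the third kind by $v^Tv=1$. They then form a compact subset of $\mathcal{COP}_r\setminus\{0\}$. As $\mathcal{COP}_r$ is pointed, $\mathcal K$ is closed. All the sums in the statement belong to $\mathcal K[n]$, so it suffices to prove $\mathcal K\ne\mathcal{COP}_r$.

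By Hildebrand [14], uncountably many unit-diagonal matrices generate extreme rays of $\mathcal{COP}_5$ and lie outside $\mathcal S_5^++\mathcal N_5$. Choose such an $H$ that is not a diagonal scaling of the leading $5\times5$ block of any member of $\mathcal A$. Define $H'\in\mathcal{COP}_r$ by $H'_{ij}=H_{\min(i,5),\min(j,5)}$.

Suppose $H'$ is a sum of generators, and take a summand $K$ with $K_{11}>0$. For every $j\ge5$, the principal submatrix of $H'$ on $\{1,2,3,4,j\}$ is $H$. By extremality, the same submatrix of $K$ equals $K_{11}H$. Thus $K$ has no zero row and is not in $\mathcal S_r^++\mathcal N_r$. By the choice of $H$, it is not a generator of the third kind either, a contradiction. □

Theorem 4.1 also applies to each fixed level $\ell$ of Parrilo's hierarchy, that is, to the matrices $K$ for which $(\sum_i x_i^2)^\ell\sum_{i,j}K_{ij}x_i^2x_j^2$ is a sum of squares. This property passes to principal submatrices. In order 5 it defines a closed convex cone that contains $\mathcal S_5^++\mathcal N_5$ and differs from $\mathcal{COP}_5$ [9].

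### 4.2 Comparison with arbitrary polynomial-time methods

We need a version of the hardness of weak membership [10] with a many-one reduction, a unit diagonal and an inverse polynomial gap. We include a proof of this form.

An instance of *2-in-4 satisfiability* is a nonempty family of $J$ four-element subsets $c\subseteq\{1,\dots,N\}$. It is satisfiable if some $\xi\in\{\pm1\}^N$ has $\ell_c(\xi):=\sum_{i\in c}\xi_i=0$ for all $c$. The problem is NP-complete by Schaefer's theorem [18]. Repeated variables in a constraint can be avoided, because two constraints that share three fresh variables force their fourth variables to be equal.

**Lemma 4.3** *From an instance of 2-in-4 satisfiability one can compute in polynomial time a rational $M\in\mathcal D_m$, with $m\ge5$ and unit diagonal, such that $M\in\mathcal{CP}_m$ if the instance is satisfiable, and $\delta(M)\ge m^{-10}$ otherwise.*

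*Proof* Put $m=2N+2J+1\ge11$ and $\tau=m^4$. Let $g(\xi)\in\mathbb R_+^{m-1}$ have the coordinates
$$p_i=1+\xi_i,\quad q_i=1-\xi_i,\quad y_c=\max\{\ell_c(\xi),0\},\quad z_c=\max\{-\ell_c(\xi),0\}.$$
For uniformly random $\xi$, each coordinate has second moment 2. Let $b$ be 1 on the $p$- and $q$-coordinates and 0 elsewhere, and set
$$M=\begin{pmatrix}\frac12\mathbb E[gg^T]&b/\tau\\b^T/\tau&1\end{pmatrix}.$$
This matrix has unit diagonal. Every entry of $gg^T$ depends on at most eight signs, so $M$ can be computed in polynomial time.

*The satisfiable case.* Let $\xi^*$ be a solution, and define
$$\phi(\xi)=\sum_{|T|\le8,\ |T|\text{ even}}\ \prod_{i\in T}\xi_i\xi_i^*,$$
where $T$ ranges over subsets of $\{1,\dots,N\}$. For every function $\psi$ of at most eight signs we have $\mathbb E[\phi\psi]=\frac12(\psi(\xi^*)+\psi(-\xi^*))$, as one checks on monomials. Also $g(\xi^*)+g(-\xi^*)=2b$. It follows that
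$$M=\frac12\,\mathbb E\left[\Big(1-\frac{2\phi}{\tau^2}\Big)\binom g0\binom g0^{T}\right]+\frac1{2\tau^2}\sum_{\xi=\pm\xi^*}\binom{g(\xi)}\tau\binom{g(\xi)}\tau^{T}.$$
Since $|\phi|\le(N+1)^8\le\tau^2/2$, this shows $M\in\mathcal{CP}_m$.

*The unsatisfiable case.* Regard $p_i,q_i,y_c,z_c$ and a last coordinate $f$ as independent variables. Define
$$h=p_1+q_1,\qquad v=\sum_c(y_c+z_c),\qquad w_c=\sum_{i\in c}(p_i-q_i)-2y_c+2z_c,$$
$$\Delta=\sum_i\big((p_i+q_i-h)^2+4p_iq_i\big)+\sum_cw_c^2.$$
Let $K$ be the symmetric matrix of the quadratic form
$$\kappa=f^2/\tau+3\tau\Delta+2f(v-h).$$

To see that $K$ is copositive, take a nonnegative point. Set $\xi_i=1$ if $p_i\ge q_i$, and $\xi_i=-1$ otherwise. Then
$$|p_i-q_i-\xi_ih|\le|p_i+q_i-h|+2\sqrt{p_iq_i}.$$
Some $c$ has $|\ell_c(\xi)|\ge2$. For this $c$,
$$2h\le2v+|w_c|+\sum_{i\in c}\big(|p_i+q_i-h|+2\sqrt{p_iq_i}\big)\le2v+3\sqrt\Delta,$$
by the Cauchy–Schwarz inequality for nine terms. Hence $\kappa\ge f^2/\tau+3\tau\Delta-3f\sqrt\Delta\ge0$.

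The form $\Delta$ vanishes at every $g(\xi)$, so $\langle K,M\rangle=1/\tau-4/\tau=-3/\tau$. The matrix of $\Delta$ has trace norm at most $8N+16J\le8m$, and that of $2f(v-h)$ has trace norm at most $2\sqrt m$. Thus $\|K\|_*\le27\tau m$, and
$$\delta(M)\ge\frac1{9\tau^2m}\ge m^{-10}.$$

Finally, test whether $M\in\mathcal D_m$. If it is not, the instance is unsatisfiable, and we output the matrix $X_5$ of Example 2.3 instead. □

**Theorem 4.4** *Fix $0<\varepsilon<1/4$. For rational $X\in\mathcal T_n$, it is NP-hard to distinguish between*
$$\delta(X)\le n^{-1/2+\varepsilon}\qquad\text{and}\qquad\delta(X)\ge n^{-\varepsilon}.$$

*Proof* Take $M$ from Lemma 4.3. Let $d=\lceil4/\varepsilon\rceil$ and $n=m^a$, where the integer $a$ depends only on $\varepsilon$ and is so large that
$$d(2m)^d\le n^{\varepsilon/2}\quad\text{and}\quad4m^{10}\le n^\varepsilon\qquad\text{for all }m\ge2.$$
Then $\eta\le n^{-1/2+\varepsilon}\le n^{-\varepsilon}$, and Theorem 3.2 produces $X\in\mathcal T_n$ in polynomial time. If the instance is satisfiable, then $\delta(X)\le\eta$. Otherwise $\delta(X)\ge\frac12m^{-10}-\eta\ge n^{-\varepsilon}$. □

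**Corollary 4.5** *Fix $0<\varepsilon<1/2$. Suppose that a polynomial-time algorithm finds, for every rational $X\in\mathcal T_n\setminus\mathcal{CP}_n$, a rational copositive $K$ with*
$$\operatorname{depth}(K,X)\ge\frac{\delta(X)}{n^{1/2-\varepsilon}}.$$
*Then P = NP.*

*Proof* We may assume that $\varepsilon$ is rational. Consider the two cases of Theorem 4.4 with $\varepsilon/3$ in place of $\varepsilon$. First test whether $\rho(X)\le1$, that is, whether $2I-X$ is positive semidefinite. If so, $\delta(X)=0$ and we are in the first case.

Otherwise run the algorithm. The depth of its cut is at most $n^{-1/2+\varepsilon/3}$ in the first case, and at least $n^{-1/2+2\varepsilon/3}$ in the second. The trace norm of a rational matrix can be approximated to any fixed relative accuracy in polynomial time, so the two cases can be told apart. □

Together with Proposition 2.2, this shows that the Perron cut attains the best exponent possible in polynomial time, unless P = NP.

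### 4.3 Scope and open questions

Our results concern the geometric depth of a cut. They do not bound the improvement it gives for a particular objective, such as that of the stable set problem.

The choice of norm also matters. The distance to $\mathcal{CP}_n$ in the Schatten $p$-norm lies between $\delta(X)$ and $n^{1/p}\delta(X)$. So for fixed $p>2$ and $0<\varepsilon<1/2-1/p$, Theorem 4.4 shows that it is NP-hard to approximate this distance on $\mathcal T_n$ within a factor $n^{1/2-1/p-\varepsilon}$. For the Frobenius norm the argument gives nothing, and we leave that case open. We also do not know whether $\sqrt n\,\delta_n(\rho_0)$ stays bounded when $3\le\rho_0\le4$.
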